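\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\QED{\hfill $\Box$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\bf The $\sqrt{n}/T$ Convergence Rate of Convex Markets}

\vspace{5pt}
{\Large\bf with Local Information}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hrule\vspace{10pt}

{\bf Abstract:} We consider a market of $m$ agents and $n$ commodities. Each agent has a convex $1$-Lipschitz cost function and a convex capacity set in the unit ball. In each round he/she learns only the cost and one marginal price vector at the current transaction. For known capacity sets we give a decentralized process whose states are all balanced and feasible and whose error per agent after $T$ rounds is $O(\sqrt{n\ln T}/T)$, for any $m$. A variant works when the capacity sets contain a known ball around the origin and are otherwise seen only near the current state. We also prove that, if $m\ge 3$ and $\ln(mn)\le c\sqrt n$, every deterministic process with local information has worst-case error at least $c\min\{1/\sqrt T,\sqrt n/T\}$ for $T\le cn\min\{m,\sqrt n/\ln(mn)\}$. Hence, for $m=n$ and accuracy $1/n$, the optimal number of rounds of such processes is $n^{3/2}$ up to logarithmic factors, whereas $O(n\ln n)$ rounds suffice with Walrasian supply and demand information.

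\vspace{10pt}\hrule\vspace{10pt}

{\em MS Classification:} 91B50, 91B55, 90C25, 90C60, 49J40

\section{Introduction}

An equilibrium concept describes a market only if the agents can reach the equilibrium with the information they have. Two kinds of adjustment processes have been studied for a long time. In price-guided processes, which go back to Walras, each agent reports a globally optimal transaction for any announced prices; see \cite{AH71}. In quantity-guided processes, each agent is assigned a transaction and reports only marginal valuations there; see \cite{KL65,Hea69,Wei70}. Konnov \cite{Kon20} argued that real agents have only local knowledge of this second kind, and formulated the corresponding equilibrium problem as a quasi-variational inequality. He proved convergence of two processes, one for set-valued prices with fixed feasible sets and one for single-valued prices with moving feasible sets. No rates were given.

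This leaves two questions. How fast can a market with local information approach equilibrium? Is it necessarily slower than a Walrasian market?

Take convex $1$-Lipschitz costs, unit balls as capacity sets, and accuracy $\eps$ per agent. Up to logarithmic factors, the known methods need the following numbers of rounds. Subgradient methods, which are used in \cite{Kon20} and in distributed primal decomposition \cite{CFNN20,CBN21}, need $\eps^{-2}$ rounds. Cutting plane methods in the space of all transactions need $mn$ rounds. Dong et al.\ \cite{DJLPY22} showed for decomposable problems that this many inquiries to single agents suffice, but their inquiries are sequential. Finally, one can imitate a Walrasian process by computing each optimal transaction from local data. This takes $n^2$ rounds and uses unbalanced trial states. For $m=n$ and $\eps=1/n$ all these bounds equal $n^2$, and the classical lower bound \cite{NY83} is $n$.

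In this paper we show that, for deterministic processes, the true order in this case is $n^{3/2}$. The results are as follows.

\begin{enumerate}
\item For convex Lipschitz costs and known convex compact capacity sets, a process with feasible states has error $O(W\sqrt{\ln T}/T)$ after $T$ rounds (Theorem \ref{thm:1}). Here $W$ is the sum of the Gaussian widths of the capacity sets, weighted by the Lipschitz constants. In the above normalization this is $O(\sqrt{n\ln T}/T)$ per agent. No smoothness is assumed.
\item Suppose that each capacity set lies between the balls of radii $\rho$ and $1$ around the origin, and is seen only within distance $r$ of the current state. Then a variant of the process moves only within the visible sets and needs $\sqrt n/\min\{r,\eps\rho\}$ rounds, up to logarithmic factors that include $\ln m$ (Theorem \ref{thm:2}).
\item Let $m\ge3$ and $\sqrt n\ge420\ln(mn)$, and let $\eps\ge1/n$ or $m\le\sqrt n$. Then the optimal number of rounds of a deterministic local process is $\min\{\eps^{-2},\sqrt n/\eps,mn\}$ up to logarithmic factors (Theorems \ref{thm:3} and \ref{thm:4}). The lower bound holds even if the agents pool all their data and may try infeasible states.
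\end{enumerate}

We count rounds in which agents obtain new information. We do not count arithmetic operations or messages.

The process is a smoothed form of the cutting plane scheme with one model per agent \cite{Kel60,Wei70,BL88}. Its analysis rests on the stability of Steiner points of nested convex bodies, found by Bubeck, Klartag, Lee, Li and Sellke \cite{BKLLS20} and extended to functions in \cite{Sel20}. Our Proposition \ref{pro:2} is a Gaussian variant of their estimate. The new point is that this estimate can be summed over agents at a market clearing price, so that all agents learn simultaneously. Smoothing by random perturbation of a linear objective is familiar from \cite{KV05}, and taking subgradients at averaged points from \cite{NS15}. The lower bound uses resisting oracles \cite{NY83}, hidden random directions \cite{Nem94}, a shielding term similar to the wall function of \cite{BJLLS19}, and a chain split among summands as in \cite{WS16}. What is added is a chain in which every link takes a number of rounds proportional to the whole dimension.

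The paper is organized as follows. Section \ref{sc:2} contains the properties of smoothed support functions that we need. Section \ref{sc:3} describes the model. The process is given in Section \ref{sc:4} and is extended to unknown capacity sets in Section \ref{sc:5}. Lower bounds are proved in Section \ref{sc:6}. Section \ref{sc:7} compares local and Walrasian processes, and Section \ref{sc:8} lists what remains open.

\section{Basic Preliminaries}\label{sc:2}

All norms are Euclidean, $B(x,r)$ is the closed ball, and $t_+=\max\{t,0\}$. Let $K\subset\R^l$ be nonempty, convex and compact, and let $\xi$ be a standard Gaussian vector in $\R^l$. The support function and the {\em Gaussian width} of $K$ are
$$
h_K(c)=\max_{z\in K}\ip cz,\qquad w(K)=\E\,h_K(\xi).
$$
The width is monotone under inclusion and additive over Cartesian products. A segment of length $d$ has width $d/\sqrt{2\pi}$. Hence
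\begin{equation}\label{eq:2.1}
\mathrm{diam}\,K\le\sqrt{2\pi}\,w(K),\qquad w(B(0,1))\le\sqrt l .
\end{equation}
The function $h_K$ is Lipschitz. At almost every point it has a gradient, which is the maximizing element of $K$. For $\sigma>0$ set
$$
\varphi(K,c,\sigma)=\E\,h_K(c+\sigma\xi),\qquad z(K,c,\sigma)=\E\,\nabla h_K(c+\sigma\xi)\in K .
$$
The function $\varphi$ is convex in $c$. By dominated convergence it is differentiable in $c$, with gradient $z(K,c,\sigma)$.

\begin{proposition}\label{pro:1}
For all $c$ and all $\sigma,\sigma'>0$,
\begin{gather}
h_K(c)\le\varphi(K,c,\sigma)\le\ip{c}{z(K,c,\sigma)}+\sigma w(K),\label{eq:2.2}\\
\varphi(K,c,\sigma')\le\varphi(K,c,\sigma)+(\sigma'-\sigma)_+\,w(K).\label{eq:2.3}
\end{gather}
\end{proposition}
{\bf Proof.} The left inequality in (\ref{eq:2.2}) is Jensen's inequality. For $v=\nabla h_K(c+\sigma\xi)$ we have $h_K(c+\sigma\xi)=\ip cv+\sigma\ip\xi v\le\ip cv+\sigma h_K(\xi)$. Taking expectations gives the right one. The function $\sigma\mapsto\E\,h_K(c+\sigma\xi)$ is convex and even, so it is nondecreasing for $\sigma\ge0$. This gives (\ref{eq:2.3}) for $\sigma'\le\sigma$. For $\sigma'>\sigma$ it follows from the subadditivity of $h_K$. \QED

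When the set shrinks, the point $z$ can move far only if $\varphi$ decreases accordingly; cf.\ \cite[Lemma 3.2]{BKLLS20}.

\begin{proposition}\label{pro:2}
Let $K'\subseteq K$ be nonempty, convex and compact, let $\tau\in(0,1)$, and let $\kappa=2\sqrt{\ln(1/\tau)}$. Then
$$
\|z(K,c,\sigma)-z(K',c,\sigma)\|\le\frac\kappa\sigma\,[\varphi(K,c,\sigma)-\varphi(K',c,\sigma)]+4\tau w(K).
$$
\end{proposition}
{\bf Proof.} Write $z,z',\varphi,\varphi'$ for these four quantities and fix a unit vector $e$. Let $\xi'$ be a standard Gaussian vector in $e^\perp$, and set
$$
u(t)=\sigma^{-1}\,\E\,(h_K-h_{K'})(c+\sigma te+\sigma\xi')\ge0 .
$$
Almost everywhere the gradient of $h_K-h_{K'}$ is a difference of two points of $K$. So $u$ is Lipschitz with constant $\mathrm{diam}\,K$. Let $\gamma$ be the standard normal density. The value and the derivative of $s\mapsto\int u(t+s)\gamma(t)\,dt$ at $s=0$ are
$$
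\int u\gamma=\frac{\varphi-\varphi'}\sigma,\qquad\int u'\gamma=\ip{e}{z-z'} .
$$
Write $\gamma=\gamma_1+\gamma_2$ with $\gamma_1=(\gamma-\gamma(\kappa))_+$ and $\gamma_2=\min\{\gamma,\gamma(\kappa)\}$. Integration by parts gives
$$
\int u'\gamma_1=\int_{-\kappa}^{\kappa}t\,u(t)\gamma(t)\,dt\le\kappa\int u\gamma .
$$
Next, $\int\gamma_2\le\sqrt{\gamma(\kappa)}\int\sqrt\gamma=\sqrt2\,e^{-\kappa^2/4}=\sqrt2\,\tau$. By (\ref{eq:2.1}), $\int u'\gamma_2\le2\sqrt\pi\,\tau w(K)\le4\tau w(K)$. It remains to add the two bounds and maximize over $e$. \QED

\section{A market equilibrium model with local information}\label{sc:3}

We use the model of \cite{Kon20} with prices given by marginal costs. Let $I=\{1,\dots,m\}$ be the set of agents. Agent $i$ has a transaction vector $x_i\in\R^n$, whose positive entries are sales and negative entries are purchases. The agent also has a capacity set $\tilde Y_i$ and a cost function $\mu_i$. The set of feasible market states is
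$$
\tilde D=\Big\{x=(x_i)_{i\in I}\ \Big|\ \sum_{i\in I}x_i=0,\ \ x_i\in\tilde Y_i,\ i\in I\Big\}.
$$
At a state $x$ the agent has the price set $P_i(x)=\partial\mu_i(x_i)$ and knows a set $Y_i(x)\subseteq\tilde Y_i$ of admissible transactions. Let $D(x)$ consist of those $y\in\tilde D$ for which $y_i\in Y_i(x)$ for all $i$. A state $\bar x\in D(\bar x)$ is an {\em equilibrium} if there are $\bar p_i\in P_i(\bar x)$ such that
\begin{equation}\label{eq:3.1}
\sum_{i\in I}\ip{\bar p_i}{y_i-\bar x_i}\ge0\quad\forall y\in D(\bar x).
\end{equation}
We take the following basic assumptions.

\medskip
{\bf (A1)} {\em Each function $\mu_i:\R^n\to\R$ is convex and Lipschitz with a known constant $L_i>0$.}

{\bf (A2)} {\em Each set $\tilde Y_i$ is convex, compact and known to agent $i$, so that $Y_i(x)=\tilde Y_i$. The origin lies in the relative interior of $\sum_i\tilde Y_i$.}
\medskip

In \cite{Kon20} the cost is the maximum of $\ip p{x_i}$, possibly minus a quadratic penalty in $p$, over a polytope of prices $p$ in the standard simplex. Such costs satisfy {\bf (A1)} with $L_i=1$.

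The interior condition can be arranged whenever $\tilde D\ne\varnothing$. Indeed, if it fails, some linear function that is not constant on $\sum_i\tilde Y_i$ attains its maximum there at the origin. Replace each $\tilde Y_i$ by the face on which this function is maximal. This preserves $\tilde D$ and reduces the dimension of the sum, so finitely many repetitions suffice.

Set $\mu(x)=\sum_i\mu_i(x_i)$ and $\mu^*=\min_{\tilde D}\mu$. Under {\bf (A1)}--{\bf (A2)}, the solutions of (\ref{eq:3.1}) are exactly the minimizers of $\mu$ on $\tilde D$. For $x\in\tilde D$ and common prices $\lambda\in\R^n$, the total profit that the agents forgo is
$$
\Delta(x,\lambda)=\sum_{i\in I}\max_{y\in\tilde Y_i}\,[\ip\lambda y-\mu_i(y)]+\mu(x)\ \ge\ \mu(x)-\mu^* .
$$

\begin{definition}\label{def:1}
{\em A state $x\in\tilde D$ is an {\em $\eps$-equilibrium} if $\mu(x)-\mu^*\le m\eps$.}
\end{definition}

\begin{definition}\label{def:2}
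{\em A {\em local process} is a deterministic rule that generates states $x^0,x^1,\ldots\in\R^{nm}$, one per round. The state $x^k$ may depend on the capacity sets, on the constants $L_i$, and on the germs of all the functions $\mu_i$ at the respective points $x_i^0,\dots,x_i^{k-1}$.}
\end{definition}

The germ of a function at a point is its restriction to an arbitrarily small neighborhood. It determines the value and the whole subdifferential. Definition \ref{def:2} is broad because it serves for the lower bounds. Our methods use only the value and one arbitrary subgradient.

\section{A dynamic process and its convergence}\label{sc:4}

Each agent keeps a private {\em record} $K_i\subset\R^{n+1}$. It consists of the pairs $(y,t)$ for which experience has not yet excluded that the transaction $y$ costs at most $L_it$. At prices $\lambda$ the profit of such a pair is $\ip{c_i(\lambda)}{(y,t)}$, where $c_i(\lambda)=(\lambda,-L_i)$. The agent offers the most profitable pair of the record, averaged over perturbations of $c_i(\lambda)$. The market clears these offers, and the state moves part of the way towards the result.

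\medskip
\noindent{\bf Method (SCPM)} (smoothed cutting plane method).

{\em Initialization:} Choose $x^0\in\tilde D$ and convex compact records $K_i^1$. Subtract constants from the costs so that $\mu_i(x_i^0)=0$. Set $k=1$.

{\em Step 1:} For given $\sigma_i^k>0$ find a minimizer $\lambda^k$ of
$$
\Phi_k(\lambda)=\sum_{i\in I}\varphi(K_i^k,c_i(\lambda),\sigma_i^k),
$$
and set $z_i^k=(y_i^k,t_i^k)=z(K_i^k,c_i(\lambda^k),\sigma_i^k)$.

{\em Step 2:} For given $\theta_k\in(0,1]$ set $x^k=x^{k-1}+\theta_k(y^k-x^{k-1})$.

{\em Step 3:} Each agent learns $\mu_i(x_i^k)$ and some $p_i^k\in\partial\mu_i(x_i^k)$, and sets
$$
\ell_i^k(y)=\mu_i(x_i^k)+\ip{p_i^k}{y-x_i^k},\qquad
K_i^{k+1}=\{(y,t)\in K_i^k\mid\ell_i^k(y)\le L_it\}.
$$
Set $k=k+1$ and go to Step 1.
\medskip

The optimality condition $\nabla\Phi_k(\lambda^k)=0$ is the balance equation
\begin{equation}\label{eq:4.1}
\sum_{i\in I}y_i^k=0 .
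\end{equation}
So Step 1 is an auction in which each agent submits a monotone supply schedule computed from his/her own record. It requires no new information about the costs. The expectations are taken exactly, so the method is deterministic.

We will use the notation $w_i=w(K_i^1)$ and
\begin{gather*}
d_i^k=\dist(z_i^k,K_i^{k+1}),\\
\nu_i^k=\varphi(K_i^k,c_i(\lambda^k),\sigma_i^k)-\varphi(K_i^{k+1},c_i(\lambda^k),\sigma_i^k).
\end{gather*}
Thus $d_i^k$ measures how unrealistic the offer turned out to be, and $\nu_i^k$ is the decrease of the agent's anticipated profit. By Proposition \ref{pro:2},
\begin{equation}\label{eq:4.2}
d_i^k\le\kappa\,\nu_i^k/\sigma_i^k+4\tau w_i\quad\mbox{for }\tau\in(0,1),\ \kappa=2\sqrt{\ln(1/\tau)} .
\end{equation}
We also define the gaps before and after round $k$:
$$
G_k=\mu(x^{k-1})+\Phi_k(\lambda^k),\qquad G_k^+=\mu(x^k)+\Phi_k(\lambda^k)-\sum_{i\in I}\nu_i^k .
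$$

\begin{proposition}\label{pro:3}
Suppose that {\bf (A1)} holds, the records are nonempty, and $\lambda^k,\lambda^{k+1}$ exist. Then
\begin{gather}
G_k^+\le(1-\theta_k)G_k+\sum_{i\in I}\big[\theta_k\sigma_i^kw_i+\sqrt2\,\theta_kL_id_i^k-\nu_i^k\big],\label{eq:4.3}\\
G_{k+1}\le G_k^++\sum_{i\in I}(\sigma_i^{k+1}-\sigma_i^k)_+w_i .\label{eq:4.4}
\end{gather}
This remains true if Step 3 replaces $K_i^{k+1}$ by a nonempty convex compact subset.
\end{proposition}
{\bf Proof.} Since $\ell_i^k$ is an affine minorant of $\mu_i$,
$$
\mu_i(x_i^k)=\ell_i^k(x_i^k)\le(1-\theta_k)\mu_i(x_i^{k-1})+\theta_k\ell_i^k(y_i^k).
$$
The function $\ell_i^k(y)-L_it$ is nonpositive on $K_i^{k+1}$ and Lipschitz with constant $\sqrt2L_i$. Hence $\ell_i^k(y_i^k)\le L_it_i^k+\sqrt2L_id_i^k$. From (\ref{eq:2.2}) and (\ref{eq:4.1}) we get
$$
\sum_iL_it_i^k\le-\Phi_k(\lambda^k)+\sum_i\sigma_i^kw_i .
$$
Together these give
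$$
\mu(x^k)\le(1-\theta_k)\mu(x^{k-1})-\theta_k\Phi_k(\lambda^k)+\theta_k\sum_i\big[\sigma_i^kw_i+\sqrt2L_id_i^k\big].
$$
Adding $\Phi_k(\lambda^k)-\sum_i\nu_i^k$ yields (\ref{eq:4.3}). Inequality (\ref{eq:4.4}) follows from $\Phi_{k+1}(\lambda^{k+1})\le\Phi_{k+1}(\lambda^k)$ and (\ref{eq:2.3}). \QED

We now choose $\sigma_i^k$ so that $\nu_i^k$ compensates the term with $d_i^k$.

\begin{theorem}\label{thm:1}
Suppose that {\bf (A1)}--{\bf (A2)} hold. With $R_i=\mathrm{diam}\,\tilde Y_i$, take in (SCPM)
\begin{gather*}
K_i^1=\tilde Y_i\times[-R_i,R_i],\qquad\theta_k=\frac2{k+1},\\
\kappa_k=2\sqrt{\ln(k+1)},\qquad\sigma_i^k=\sqrt2\,\kappa_k\theta_kL_i .
\end{gather*}
Then the method is well defined, $x^k\in\tilde D$ for all $k$, and for all $k\ge1$
\begin{equation}\label{eq:4.5}
\mu(x^k)-\mu^*\le\Delta(x^k,\lambda^k)\le34\,\frac{1+\sqrt{\ln(k+1)}}{k+1}\,W,
\end{equation}
where $W=\sum_iL_iw(\tilde Y_i)$.
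\end{theorem}
{\bf Proof.} Every record of agent $i$ contains all the points $(y,\mu_i(y)/L_i)$ with $y\in\tilde Y_i$. By (\ref{eq:2.2}),
$$
\Phi_k(\lambda)\ge\sum_i\big[h_{\tilde Y_i}(\lambda)-L_iR_i\big].
$$
By {\bf (A2)}, $\Phi_k$ is therefore coercive on the linear span of $\sum_i\tilde Y_i$. Its gradient always lies in $\sum_i\tilde Y_i$, so it vanishes at a minimizer over this span. Hence $\lambda^k$ exists. By (\ref{eq:4.1}) we have $y^k\in\tilde D$, and so $x^k\in\tilde D$. The same property of the records and (\ref{eq:2.2}) give $\Delta(x^k,\lambda^k)\le G_k^+$.

Inequality (\ref{eq:4.2}) with $\tau=\theta_k/2$ gives
$$
\sqrt2\,\theta_kL_id_i^k\le\nu_i^k+2\sqrt2\,\theta_k^2L_iw_i .
$$
By (\ref{eq:2.1}), $w_i=w(\tilde Y_i)+2R_i/\sqrt{2\pi}\le3w(\tilde Y_i)$. So (\ref{eq:4.3}) becomes
$$
G_k^+\le(1-\theta_k)G_k+3\sqrt2\,(\kappa_k+2)\theta_k^2W .
$$
The function $\sqrt{\ln t}/t$ decreases for $t\ge2$. Hence $\sigma_i^k$ decreases in $k$, and (\ref{eq:4.4}) gives $G_{k+1}\le G_k^+$. Multiplying the last display by $k(k+1)$ we obtain
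$$
k(k+1)G_k^+\le(k-1)k\,G_{k-1}^++12\sqrt2\,(\kappa_k+2)W,
$$
where the first term on the right is absent for $k=1$. Since $\kappa_k$ increases, summation gives $G_k^+\le12\sqrt2(\kappa_k+2)W/(k+1)$. This implies (\ref{eq:4.5}) because $24\sqrt2<34$. \QED

If $L_i=1$ and $\tilde Y_i\subseteq B(0,1)$, then $W\le m\sqrt n$. For the costs of \cite{Kon20} with box constraints $x_{ij}\in[\alpha_{ij},\beta_{ij}]$, we have $W=\sum_{i,j}(\beta_{ij}-\alpha_{ij})/\sqrt{2\pi}$. Thus, apart from the factor $\sqrt{\ln k}$, a market with set-valued prices attains the rate $1/k$ that conditional gradient methods have for smooth costs.

\section{The case of unknown capacity sets}\label{sc:5}

We now suppose that the capacity sets are also known only locally.

\medskip
{\bf (A2${}'$)} {\em Each set $\tilde Y_i$ is convex and compact, $B(0,\rho)\subseteq\tilde Y_i\subseteq B(0,1)$, and $Y_i(x)=\tilde Y_i\cap B(x_i,r)$. The numbers $\rho,r>0$ are known. Agent $i$ learns $Y_i(x)$ only when the market is in state $x$.}
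\medskip

By convexity, the solutions of (\ref{eq:3.1}) are still the minimizers of $\mu$ on $\tilde D$. We require $x^k\in D(x^{k-1})$ in every round.

The difficulty is that Proposition \ref{pro:3} controls only sums over agents, whereas each single agent must remain feasible. We therefore let an agent increase his/her own perturbation after an unrealistic offer.

Let $L_i=1$ and fix $\eps\in(0,1]$. For $\theta\in(0,1)$ set
\begin{gather*}
\delta=\min\{r,\eps\rho/8\},\qquad\omega=2\sqrt n,\qquad\kappa=2\sqrt{\ln(4/\theta)},\\
A=10\kappa\omega,\qquad\sigma=3\kappa\theta .
\end{gather*}
Choose $\theta$ so that
\begin{equation}\label{eq:5.1}
4A\theta\,(2+\ln(m/\theta))\le\delta .
\end{equation}
This holds for $\theta=c\,\delta\,n^{-1/2}\ln^{-3/2}(mn/\delta)$ with a small absolute constant $c>0$.

\medskip
\noindent{\bf Method (SCPM${}'$).} Run (SCPM) with $x^0=0$, $K_i^1=B(0,1)\times[-1,1]$, $\theta_k=\theta$, $\sigma_i^1=\sigma$, and with two additions to Step 3.

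(a) If the distance from $x_i^k$ to the boundary $\partial\tilde Y_i$ is less than $\delta$, take a nearest boundary point $b$ and set $a=(b-x_i^k)/\|b-x_i^k\|$. Add the inequality $\ip a{y-b}\le-\delta$ to the definition of $K_i^{k+1}$.

(b) With $d_i^k$ computed for the resulting record, set
$$
\sigma_i^{k+1}=(1-\theta)(1+d_i^k/A)\,\sigma_i^k+\theta\sigma .
$$

Since $\delta\le r$, rule (a) uses only the set $Y_i(x^k)$.

\begin{theorem}\label{thm:2}
Suppose that {\bf (A1)} with $L_i=1$, {\bf (A2${}'$)} and (\ref{eq:5.1}) hold. Then (SCPM${}'$) is well defined and $x^k\in D(x^{k-1})$ for all $k\ge1$. The state $x^k$ is an $\eps$-equilibrium for all $k\ge(2/\theta)\ln(3/\eps)$. For the above choice of $\theta$ this threshold is
$$
O\Big(\frac{\sqrt n}\delta\,\ln^{3/2}\frac{mn}\delta\ \ln\frac3\eps\Big).
$$
\end{theorem}
{\bf Proof.} We have $w_i\le\omega$ and $\sigma_i^k\ge\sigma$. Condition (\ref{eq:5.1}) implies $4\omega\sigma\le\delta$ and $4\theta<\delta$. Set
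$$
e_i^k=(\delta-\dist(x_i^k,\partial\tilde Y_i))_+,\qquad\beta_i^k=\ln(\sigma_i^{k+1}/\sigma)\ge0 .
$$
We prove by induction that $x^k\in\tilde D$ and
\begin{equation}\label{eq:5.2}
e_i^k\le2A\theta(\beta_i^k+2)\le\delta/2\quad\forall i\in I .
\end{equation}
For $k=0$ this holds because $e_i^0=\beta_i^0=0$. Suppose it holds for all indices below $k$.

{\em The round is well defined.} When rule (a) is applied at an interior point of $\tilde Y_i$, the ball around that point with radius reaching $b$ lies in $\tilde Y_i$. So $\ip a{y-b}\le0$ on $\tilde Y_i$. Put $\alpha=1-\delta/\rho$. For $y\in\alpha\tilde Y_i$ we have $B(y,\delta)\subseteq\tilde Y_i$, so $y$ satisfies the added inequality. Hence the records contain all the points $(y,\mu_i(y))$ with $y\in\alpha\tilde Y_i$. Therefore $\Phi_k$ is coercive and $\lambda^k$ exists.

Next, $\|x_i^k-x_i^{k-1}\|\le2\theta<\delta/2$. By (\ref{eq:5.2}) for $k-1$, the point $x_i^k$ is interior to $\tilde Y_i$ and belongs to $Y_i(x^{k-1})$. With (\ref{eq:4.1}) this gives $x^k\in D(x^{k-1})$. The preceding paragraph now applies to $K_i^{k+1}$ and $\Phi_{k+1}$ as well.

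Let $x^*$ minimize $\mu$ on $\tilde D$. By (\ref{eq:2.2}), $\Phi_j\ge-\mu(\alpha x^*)\ge-\mu^*-m\delta/\rho$. Thus
\begin{equation}\label{eq:5.3}
G_j+m\delta/\rho\ge\mu(x^{j-1})-\mu^*\ge0,\qquad 1\le j\le k+1 .
\end{equation}

{\em Decrease of the gap.} Set
$$
S_k=\sum_i\sigma_i^k,\qquad Q_k=\sum_i\sigma_i^kd_i^k,\qquad H_k=G_k+m\delta/\rho+4\omega S_k .
$$
Inequality (\ref{eq:4.2}) with $\tau=\theta/4$, together with $\kappa\ge1$, gives $\sum_i\nu_i^k\ge Q_k/\kappa-\theta\omega S_k$. Also $\sum_id_i^k\le Q_k/\sigma$ and $(\sigma_i^{k+1}-\sigma_i^k)_+\le\sigma_i^kd_i^k/A$. So Proposition \ref{pro:3} and rule (b) give
\begin{align*}
G_{k+1}&\le(1-\theta)G_k+2\theta\omega S_k+\Big(\frac{\sqrt2\,\theta}\sigma+\frac\omega A-\frac1\kappa\Big)Q_k,\\
S_{k+1}&\le(1-\theta)S_k+Q_k/A+\theta m\sigma .
\end{align*}
In the resulting bound for $H_{k+1}$ the coefficient of $Q_k$ is $(\sqrt2/3+1/2-1)/\kappa<0$. Using (\ref{eq:5.3}) we obtain
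$$
H_{k+1}\le(1-\theta/2)H_k+\theta m(\delta/\rho+4\omega\sigma)\le(1-\theta/2)H_k+\theta m\eps/4 .
$$
The same holds in all earlier rounds. Since $G_1\le\Phi_1(0)\le m(1+\omega\sigma)$, we have $H_1\le3m/2$. Hence
\begin{equation}\label{eq:5.4}
H_{k+1}\le\tfrac32\,m\,e^{-k\theta/2}+\tfrac12\,m\eps\le2m .
\end{equation}

{\em Feasibility of each agent.} By (\ref{eq:5.3}) and (\ref{eq:5.4}), $\sigma_i^{k+1}\le m$. So $\beta_i^k\le\ln(m/\theta)$, and (\ref{eq:5.1}) gives the right inequality in (\ref{eq:5.2}).

We claim that $e_i^k\le(1-\theta)e_i^{k-1}+\theta d_i^k$. This is clear if $e_i^k=0$. Otherwise rule (a) is applied, and we consider the affine function $\chi(y)=\delta+\ip a{y-b}$. It satisfies $\chi(x_i^k)=e_i^k$. It satisfies $\chi(x_i^{k-1})\le e_i^{k-1}$, because $\ip a{y-b}\le0$ on $\tilde Y_i$. It satisfies $\chi(y_i^k)\le d_i^k$, because it is $1$-Lipschitz and nonpositive on $K_i^{k+1}$. The claim now follows from Step 2.

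Since $d_i^k\le2\sqrt2\le A$ and $\theta\le1/2$, rule (b) gives $\beta_i^k\ge\beta_i^{k-1}-2\theta+d_i^k/(2A)$. Therefore
$$
e_i^k\le2A\theta\big[(1-\theta)(\beta_i^{k-1}+2)+\beta_i^k-\beta_i^{k-1}+2\theta\big]\le2A\theta(\beta_i^k+2).
$$
This completes the induction. Finally, $\mu(x^k)-\mu^*\le H_{k+1}$ by (\ref{eq:5.3}), and (\ref{eq:5.4}) gives the asserted accuracy. \QED

\section{Lower bounds for local processes}\label{sc:6}

Denote by $\mathcal M(m,n)$ the class of markets with known capacity sets $\tilde Y_i=B(0,1)$ and convex $1$-Lipschitz costs. Set
$$
J_*=\min\Big\{\frac m3,\ \frac{\sqrt n}{420\ln(mn)}\Big\}.
$$
We have not tried to optimize the constants.

\begin{theorem}\label{thm:3}
Suppose that $J_*\ge1$ and that $T$ is an integer with $1\le T\le nJ_*/32$. Then for any local process there is a market in $\mathcal M(m,n)$ such that each of the states $x^0,\dots,x^{T-1}$ that belongs to $\tilde D$ satisfies
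$$
\frac{\mu(x^k)-\mu^*}m\ge\frac1{768}\min\Big\{\frac1{\sqrt T},\ \frac{\sqrt n}T\Big\}.
$$
\end{theorem}

The hard market is a supply chain. Its $j$-th group of agents can exchange a hidden bundle $v_j$ for a hidden bundle $v_{j+1}$, but only with a suitable combination of auxiliary commodities. Finding this combination takes many rounds, and the search cannot begin before $v_j$ is known.

\medskip
\noindent{\bf Proof.} {\em Parameters.} Set
\begin{gather*}
d=\lfloor n/2\rfloor,\qquad s=\min\{T,\lfloor n/8\rfloor\},\qquad J=\lceil T/s\rceil,\\
b=\lfloor d/\sqrt s\rfloor,\qquad\kappa^2=12\ln(mn).
\end{gather*}
Either $s=T$ and $J=1$, or $s\ge n/16$ and $J\le2T/s\le J_*$. In both cases $J\le J_*$, $J\le\sqrt s$ and $s\le d/4$. Hence
\begin{equation}\label{eq:6.1}
Jb\le d,\qquad b\ge\frac d{2\sqrt s}\ge\sqrt d\ge20\kappa^2J,\qquad M:=\Big\lfloor\frac m{2J+1}\Big\rfloor\ge\frac m{6J}.
\end{equation}
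We construct a market in which the radius of the capacity balls and the Lipschitz constant both equal $2\sqrt d$. Rescaling it to $\mathcal M(m,n)$ divides all costs by $4d$.

Take mutually orthogonal coordinate subspaces $E_0,E_1,\dots,E_J$ of $\R^n$ with $\dim E_0=d$ and $\dim E_j=b$ for $j\ge1$. Put $E_{J+1}=\{0\}$ and $v_{J+1}=0$. Take disjoint groups $I_0,\dots,I_J$ of $M$ agents each. The remaining agents, at least $JM$ in number, are called passive. All costs have the form
$$
\mu_i(x)=f_i(x)+\sqrt d\,\dist(x,F_i),
$$
where $F_i$ is a subspace and $f_i$ is a maximum of affine functions with slopes in $F_i$. For passive agents, $F_i=E_0$ and $f_i=0$. For $i\in I_0$, $F_i=E_1$ and $f_i(x)=\ip{v_1}x$. For $i\in I_j$ with $j\ge1$, $F_i=E_0+E_j+E_{j+1}$, and $f_i$ is built while the process runs.

{\em Construction.} Divide the rounds $k=0,\dots,Js-1$ into $J$ consecutive stages of $s$ rounds. At the beginning of stage $j$, draw $v_j\in E_j$ with independent uniform coordinates $\pm1$.

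Fix $i\in I_j$ with $j\ge1$. Call a round {\em waiting} if it precedes stage $j$, and {\em active} if it belongs to stage $j$. Let $q_i^k$ be the projection of $x_i^k$ onto $F_i$ in a waiting round, and onto $E_{j+1}$ in an active round. Let $e_i^k=q_i^k/\|q_i^k\|$, with $e_i^k=0$ if $q_i^k=0$. In round $k$ we add to the maximum defining $f_i$ the function $\ip{g_i^k}x-k/(Js)$, where
$$
g_i^k=\begin{cases}3\kappa e_i^k&\mbox{in a waiting round,}\\ v_j+\kappa e_i^k+a_i^k&\mbox{in an active round.}\end{cases}
$$
The vector $a_i^k$ is drawn as follows. Consider the vectors of $E_0$ that are orthogonal to $x_i^l$ for all active $l\le k$ and to $a_i^l$ for all active $l<k$. They form a subspace of dimension $d'\ge d-2s\ge d/2$. Sum an orthonormal basis of this subspace with independent uniform signs, and multiply by $\sqrt{d/d'}$. Thus $\|a_i^k\|^2=d$.

If $j<J$, then at the beginning of stage $j+1$ we add the last function $\ip{v_j+v_{j+1}}x-1$. We also define
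$$
u_i=-\frac bd\sum_{k\ \mathrm{active}}a_i^k .
$$
Then $\|u_i\|^2=b^2s/d\le d$, and $\ip{a_i^k}{u_i}=-b$ for every active $k$.

In each round the process receives the germs of the costs built up to and including that round. If a history of answers fits no market, we let the process continue with zero states. By (\ref{eq:6.1}) all slopes have norm at most $\sqrt{3d}$. The subgradients of the distance term are orthogonal to $F_i$. So each $\mu_i$ is Lipschitz with constant $2\sqrt d$.

{\em Choice of the signs.} We claim that, for some outcome of the signs, the following hold for all $j\ge1$ and $i\in I_j$:
\begin{align}
|\ip\zeta{e_i^k}|&\le\kappa&&\mbox{for waiting $k$ and }\zeta\in\{v_j,\,v_{j+1},\,u_i,\,a_i^l\ (l\mbox{ active})\},\label{eq:6.2}\\
|\ip{v_{j+1}}{e_i^k}|&\le\kappa&&\mbox{for active }k.\label{eq:6.3}
\end{align}
In each case $e_i^k$ is determined before any sign entering the other vector is drawn. Let $\zeta$ be $v_j$, $v_{j+1}$ or $a_i^l$, and let $q$ be determined before $\zeta$ is drawn. Since $\cosh t\le e^{t^2/2}$, the conditional expectation of $\exp\ip\zeta q$ given the past is at most $\exp\|q\|^2$. If $q$ is determined before stage $j$, applying this $s$ times gives
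$$
\E\big[\exp\ip{u_i}q\mid\mbox{history before stage }j\big]\le\exp(sb^2\|q\|^2/d^2)\le\exp\|q\|^2 .
$$
By Markov's inequality, each of the conditions (\ref{eq:6.2})--(\ref{eq:6.3}) fails with probability at most $2e^{-\kappa^2/4}=2(mn)^{-3}$. Their number is at most $mJs(s+3)<mn^3/2$. The claim follows. We fix such an outcome, which defines the market.

{\em The answers are correct.} Let $k$ be a waiting or active round of $i\in I_j$, and let $g$ be any slope added to $f_i$ later. If $k$ is waiting, then (\ref{eq:6.2}) gives
$$
\ip g{x_i^k}\le3\kappa\|q_i^k\|=\ip{g_i^k}{x_i^k}.
$$
If $k$ is active, then $a_i^l\perp x_i^k$ for $l\ge k$, and (\ref{eq:6.3}) gives
$$
\ip g{x_i^k}\le\ip{v_j}{x_i^k}+\kappa\|q_i^k\|=\ip{g_i^k}{x_i^k}.
$$
The constant terms of the added functions strictly decrease. Hence the functions added after round $k$ do not affect the germ of $f_i$ at $x_i^k$. In the rounds after stage $j$, $f_i$ is already complete. So all the answers are germs of the final costs. Being deterministic, the process generates the same states on the final market.

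{\em The states of the process have high cost.} Let round $k$ belong to stage $l$, and put $\lambda=v_1+\dots+v_l$. Let $\lambda_i$ be the projection of $\lambda$ onto $F_i$. For passive agents and for $i\in I_0$ we have $f_i(x_i^k)=\ip{\lambda_i}{x_i^k}$. For $i\in I_j$ with $j\ge1$ we have
$$
f_i(x_i^k)\ge\ip{\lambda_i}{x_i^k}-1 .
$$
Indeed, if $j<l$, then $\lambda_i=v_j+v_{j+1}$, and we use the last function. If $j=l$, then $\lambda_i=v_j$, and if $j>l$, then $\lambda_i=0$. In these two cases we use the function added in round $k$.

Since $\lambda-\lambda_i\perp F_i$ and $\|\lambda\|^2\le Jb\le d$, we also have $\sqrt d\,\dist(x_i^k,F_i)\ge\ip{\lambda-\lambda_i}{x_i^k}$. If $x^k$ is balanced, summation over the agents gives
\begin{equation}\label{eq:6.4}
\mu(x^k)\ge\Big\langle\lambda,\sum_ix_i^k\Big\rangle-JM=-JM .
\end{equation}

{\em There is a state with low cost.} Set $\bar x_i=-v_1$ for $i\in I_0$, and $\bar x_i=v_j-v_{j+1}+u_i$ for $i\in I_j$, $j\ge1$. Assign the $JM$ vectors $-u_i$ to distinct passive agents, and assign zero to the other passive agents. This state is balanced and $\|\bar x_i\|^2\le3d$, so it is feasible. Moreover $\bar x_i\in F_i$ for all $i$.

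Passive agents have zero cost, and each agent of $I_0$ has cost $-b$. Let $i\in I_j$ with $j\ge1$. For waiting $k$, (\ref{eq:6.2}) gives $\ip{g_i^k}{\bar x_i}\le9\kappa^2$. For active $k$, (\ref{eq:6.3}) gives $\ip{g_i^k}{\bar x_i}\le b+\kappa^2-b$. For $j<J$ we have $\ip{v_j+v_{j+1}}{\bar x_i}=0$. Hence
$$
\mu^*\le-Mb+9\kappa^2JM .
$$
By (\ref{eq:6.4}) and (\ref{eq:6.1}), $\mu(x^k)-\mu^*\ge M(b-10\kappa^2J)\ge Mb/2$. After rescaling, the error per agent is at least
$$
\frac{Mb}{8dm}\ge\frac1{96J\sqrt s}.
$$
This equals $1/(96\sqrt T)$ if $s=T$. Otherwise it is at least $\sqrt s/(192T)\ge\sqrt n/(768T)$. \QED

We now combine the upper and lower bounds. Let $N(m,n,\eps)$ be the least $T$ such that some local process has an $\eps$-equilibrium among its first $T$ states on every market in $\mathcal M(m,n)$. Below, $c$ and $C$ are positive absolute constants.

\begin{theorem}\label{thm:4}
Suppose that $m\ge3$ and $\sqrt n\ge420\ln(mn)$. Then:

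(i) Let $0<\eps\le1/2$ and $N_*=\min\{\eps^{-2},\sqrt n/\eps,mn\}$. If $\eps\ge1/n$ or $m\le\sqrt n$, then
$$
\frac{c\,N_*}{\ln(mn)}\le N(m,n,\eps)\le C\,N_*\ln\frac n\eps .
$$
The upper bound is attained with all states in $\tilde D$.

(ii) Let $T\ge n$. For every local process with states in $\tilde D$, the worst case over $\mathcal M(m,n)$ of the accumulated loss per agent
$$
\frac1m\sum_{k<T}(\mu(x^k)-\mu^*)
$$
is at least $c\sqrt n$. For (SCPM) with $x^0=0$ and the parameters of Theorem \ref{thm:1}, it is at most $C\sqrt n\ln^{3/2}T$.
\end{theorem}
{\bf Proof.} (i) We recall two classical bounds; see \cite[Theorems 2.1 and 3.2]{Bub15}. Consider a convex $L$-Lipschitz function on a convex compact set of dimension $l$ that lies within distance $R$ of a feasible starting point. After $T$ evaluations at feasible points, the subgradient projection method has error at most $LR/\sqrt T$. The center of gravity method has error at most $2LR(1-1/e)^{T/l}$. For $\mu$ on $\tilde D$ we have $L=R=\sqrt m$ and $l\le mn$. These bounds and Theorem \ref{thm:1} with $W\le m\sqrt n$ give the upper bound.

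Under the assumptions, $N_*\le n\min\{m,\sqrt n\}$. Take $T=\lfloor10^{-6}N_*/\ln(mn)\rfloor$. Then $T\le nJ_*/32$. If $T\ge1$, the error in Theorem \ref{thm:3} exceeds $\eps$. So $N(m,n,\eps)\ge T+1$, which is also true for $T=0$.

(ii) For the lower bound apply Theorem \ref{thm:3} to the first $\lfloor n/32\rfloor$ states. For the upper bound sum (\ref{eq:4.5}) and use $\mu(0)-\mu^*\le m$. \QED

\section{Relationships with Walrasian processes}\label{sc:7}

In a round of a Walrasian process, prices $\lambda$ are announced, and each agent reports a maximizer $x_i(\lambda)$ of $\ip\lambda y-\mu_i(y)$ over the whole set $\tilde Y_i$. The next bound is a standard use of cutting planes in the price space; see \cite{NOR10,PW20}. We prove it in order to compare both kinds of processes on the same class and with the same notion of accuracy.

\begin{proposition}\label{pro:4}
For $0<\eps\le1$, a deterministic Walrasian process finds an $\eps$-equilibrium of any market in $\mathcal M(m,n)$ within $T=\lceil3n\ln(4/\eps)\rceil$ rounds.
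\end{proposition}
{\bf Proof.} Let $\Lambda_1=B(0,2)$. In round $k$ announce the centroid $\lambda^k$ of $\Lambda_k$, and compute $s^k=m^{-1}\sum_ix_i(\lambda^k)$. Comparing the reports with a minimizer of $\mu$ on $\tilde D$ gives
\begin{equation}\label{eq:7.1}
\mu(x(\lambda^k))\le\mu^*+m\ip{\lambda^k}{s^k}.
\end{equation}
If $s^k=0$, we have an exact equilibrium. Otherwise set $\Lambda_{k+1}=\{\lambda\in\Lambda_k\mid\ip{s^k}{\lambda^k-\lambda}\ge0\}$.

A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume \cite{Gru60}. Hence $\mathrm{vol}\,\Lambda_{T+1}<(\eps/4)^n\,\mathrm{vol}\,\Lambda_1$. Suppose that some $\lambda\in\Lambda_1$ has $\ip{s^k}{\lambda^k-\lambda}>\eps$ for all $k\le T$. Since $\|s^k\|\le1$, the set $\Lambda_{T+1}$ then contains $\lambda+(\eps/4)(\Lambda_1-\lambda)$, a contradiction. So the minimax theorem gives convex weights $\alpha_k$ with
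$$
\sum_k\alpha_k\ip{\lambda^k}{s^k}+2\|\bar s\|\le\eps,\qquad\bar s=\sum_k\alpha_ks^k .
$$
For $\bar x=\sum_k\alpha_kx(\lambda^k)$, convexity and (\ref{eq:7.1}) give $\mu(\bar x)\le\mu^*+m(\eps-2\|\bar s\|)$. The vectors $x_i=(\bar x_i-\bar s)/(1+\|\bar s\|)$ form a state in $\tilde D$, and $\|x_i-\bar x_i\|\le2\|\bar s\|$. Therefore $\mu(x)\le\mu^*+m\eps$. \QED

Take $m=n$ and $\eps=1/n$ with $n$ large. A Walrasian process needs $O(n\ln n)$ rounds. By Theorem \ref{thm:4}, every deterministic local process needs at least $cn^{3/2}/\ln n$ rounds, and (SCPM) needs $O(n^{3/2}\sqrt{\ln n})$. So replacing global knowledge by local knowledge slows the market down by a power of the number of commodities. Theorem \ref{thm:1} shows, on the other hand, that at fixed $n$ and $\eps$ the number of rounds stays bounded as the number of agents grows.

The proof of Proposition \ref{pro:4} also works with reports that are optimal only up to $\eps$, and then gives a $2\eps$-equilibrium. The center of gravity method finds such a report from $O(n\ln(2/\eps))$ local evaluations. This gives $N(m,n,\eps)=O(n^2\ln^2(2/\eps))$, the bound mentioned in the Introduction.

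\section{Conclusions}\label{sc:8}

For markets with convex Lipschitz costs we described a decentralized process that uses only local information and keeps every state feasible. Its error per agent is $O(\sqrt{n\ln T}/T)$ in the unit normalization. We extended it to capacity sets that contain a known ball and are otherwise seen only near the current state. In the range of Theorem \ref{thm:4} we determined the optimal number of rounds of deterministic local processes up to logarithmic factors, and this separates them from Walrasian processes.

Several questions remain open. For $m>\sqrt n$ and $\eps<1/n$, under the assumption of Theorem \ref{thm:4} on $m$ and $n$, our bounds place the number of rounds only between $n^{3/2}$ and $n^2$, up to logarithmic factors. The proof of Theorem \ref{thm:3} uses determinism, and we do not know whether randomized processes can be faster. We also did not analyze approximate evaluation of the Gaussian averages in Step 1, which a numerical implementation would need.

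\end{document}
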